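# A Short Proof of the Last-Iterate Convergence of Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhou bounded the error of the last iterate of composite stochastic mirror descent, both in expectation and in high probability. Their result covers unbounded domains, general norms, smooth and non-smooth objectives, and strong convexity, and its proof uses four interlocking auxiliary sequences. We prove the same result with one potential: a minimum over past iterates, modeled on the Moreau envelope. We bound its increment by testing the minimum at two points, and one scalar parameter turns the in-expectation argument into a high-probability one. No assumption is added and no constant gets worse. For several standard step sizes, the product $\log T\cdot\log(1/\delta)$ improves to the sum $\log T+\log(1/\delta)$. The same potential also handles heavy-tailed and sub-Weibull noise.

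## 1 Introduction

We study the minimization of $F=f+h$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$, where $f$ and $h$ are convex and $f$ is accessed through noisy subgradients. The classical guarantees for Stochastic Gradient Descent (SGD) concern an average of the iterates, whereas practitioners usually keep the final one.

Liu and Zhou (2024), henceforth LZ, analyzed the final iterate of Composite Stochastic Mirror Descent (CSMD) for general step sizes. Their main result is a pair of bounds, one in expectation and one in high probability (Lemmas 4.2 and 4.3 of arXiv version 4). Every rate in their Section 3 comes from inserting a step size into this pair.

The high-probability bound is the harder half. LZ compare each iterate with a moving convex combination $z^t$, built from weights $v_t$. They expand $F(z^t)$ by Jensen's inequality and reorder a double sum so that the intermediate function values cancel. Further weights $w_t$ absorb the variance of the noise. Since $v_t$ depends on $w_t$, a fourth sequence $\bar v_t$ is needed to define $w_t$, and several ratio estimates remove the weights at the end. This suggests a first question.

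> *Q1: Can the whole result, including its high-probability half, be proved by telescoping one potential?*

The weights also affect the bound, because they make $\log(1/\delta)$ multiply the entire variance term. Hence a second question.

> *Q2: Is that product an artifact of the proof?*

### 1.1 Our Contributions

- We answer Q1 affirmatively. Beyond two textbook inequalities, which we reprove, the argument consists of one short lemma and one use of Markov's inequality (Section 4). It has no averaged reference point, no double sum, and no weight sequence for concentration.
- We replace the coefficient of $\log(1/\delta)$ by one that is never larger. This answers Q2 for the constant step size and for two strongly convex schedules.
- We apply the same lemma to heavy-tailed noise (Section 5) and sub-Weibull noise (Section 6). For sub-Weibull noise with $p<1$, it saves a factor $\log(1/\delta)$.

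### 1.2 Related Work

**Last iterate in expectation:** Shamir and Zhang (2013) use earlier iterates as comparators. Orabona (2020), Defazio et al. (2023), Attia and Koren (2025) and de Feo (2026) develop this idea, which gives short in-expectation proofs. The moving reference point of LZ is due to Zamani and Glineur (2025), and the averaging weights in our Lemma 4.2 are analogous to theirs.

**Moreau envelopes as potentials:** Davis and Drusvyatskiy (2019) use an envelope with a fixed parameter. The closest works to ours are Grimmer and Shen (2026) and Condat and Richtárik (2026). For Euclidean SGD and proximal SGD with smooth $f$, they track the expected envelope with a parameter proportional to the sum of the remaining step sizes. That choice of parameter is theirs. Ou et al. (2026) use envelopes for almost sure rates. What we add is a finite Bregman version with a pathwise two-point proof, and a discount of the parameter that yields concentration.

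**Last iterate in high probability:** Harvey et al. (2019) and Jain et al. (2021) treat Lipschitz objectives in the Euclidean setting, the former through a generalized Freedman inequality. Eldowa and Paudice (2023) treat non-smooth mirror descent on unbounded domains through a self-normalized martingale inequality. The idea of paying for the variance with a negative Bregman term comes from Liu et al. (2023). They create this term with a weight sequence, as LZ do, while we create it with one scalar. We know of no proof of the full high-probability bound of LZ other than the original, and this is where our main simplification lies.

## 2 Preliminaries

**Notations:** We write $[T]=\{1,\dots,T\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The norm $\|\cdot\|$ is arbitrary, with dual $\|\cdot\|_*$. The mirror map $\psi$ is differentiable, and on $\mathcal X$ it satisfies
$$D_\psi(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\ge\tfrac12\|x-y\|^2 .$$
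The set $\mathcal X$ may be unbounded. We use the assumptions of LZ, with their numbering.

- **1. Minimizer:** $F$ attains a finite minimum at some $x^*\in\mathcal X$. Only Sections 5 and 6 need this.
- **2. Relative strong convexity:** For $k\in\{f,h\}$, some $\mu_k\ge0$ satisfies $k(x)-k(y)-\langle g,x-y\rangle\ge\mu_kD_\psi(x,y)$ for all $x,y\in\mathcal X$ and $g\in\partial k(y)$.
- **3. $(L,M)$-smoothness:** $f(x)-f(y)-\langle g,x-y\rangle\le\frac L2\|x-y\|^2+M\|x-y\|$ for all $x,y\in\mathcal X$ and $g\in\partial f(y)$.
- **4. Unbiasedness:** With $\mathcal F^t=\sigma(\hat g^1,\dots,\hat g^t)$, we have $g^t:=\mathbb E[\hat g^t\mid\mathcal F^{t-1}]\in\partial f(x^t)$. We set $\xi^t=\hat g^t-g^t$.
- **5A. Finite variance:** $\mathbb E\|\xi^t\|_*^2\le\sigma^2$.
- **5B. Sub-Gaussian noise:** $\mathbb E[\exp(\lambda\|\xi^t\|_*^2)\mid\mathcal F^{t-1}]\le\exp(\lambda\sigma^2)$ for $0\le\lambda\le\sigma^{-2}$.

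The following standard fact is proved in Appendix A.

**Lemma 2.1.** *Under Assumptions 4 and 5B, every $\mathcal F^{t-1}$-measurable vector $Z$ satisfies*
$$\mathbb E[\exp\langle\xi^t,Z\rangle\mid\mathcal F^{t-1}]\le\exp(\sigma^2\|Z\|^2).$$

## 3 Last-Iterate Convergence of Stochastic Gradient Methods

> **Algorithm 1** (CSMD; Duchi et al., 2010). Given deterministic $x^1\in\mathcal X$ and $\eta_1,\dots,\eta_T>0$, compute
> $$x^{t+1}=\operatorname*{argmin}_{y\in\mathcal X}\Big\{h(y)+\langle\hat g^t,y-x^t\rangle+\frac{D_\psi(y,x^t)}{\eta_t}\Big\},\qquad t\in[T],$$
> and return $x^{T+1}$.

As in LZ, we take $T\ge2$ and assume that each subproblem has a solution satisfying the first-order optimality condition. Define
$$\gamma_t=\eta_t\prod_{s=2}^t\frac{1+\mu_h\eta_{s-1}}{1-\mu_f\eta_s},\qquad \Gamma_t=\sum_{s=t}^T\gamma_s,\qquad \rho=\max_{2\le t\le T}\frac1{1-\mu_f\eta_t}.$$
Here, as in LZ, the definition of $\gamma_t$ presupposes $\mu_f\eta_t<1$ for $t\ge2$. The noise enters through
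$$c_t=\frac{\gamma_t\eta_t}{\Gamma_t},\qquad A=\sum_{t=1}^Tc_t,\qquad B=\max_{t\in[T]}\frac1{\Gamma_t}\sum_{s=t}^T\gamma_s\eta_s .$$
Clearly $c_t\le B$. Also $B\le A$, because $\Gamma_t\ge\Gamma_s$ for $s\ge t$.

**Theorem 3.1 (Main theorem).** *Let Assumptions 2–4 hold, and let $\eta_t\le1/(2L\vee\mu_f)$ for all $t$. Fix any $x\in\mathcal X$ with $F(x)<\infty$, and put $D=D_\psi(x,x^1)$.*

*Under Assumption 5A,*
$$\mathbb E[F(x^{T+1})-F(x)]\le\frac{(1-\mu_f\eta_1)D}{\Gamma_1}+2(M^2+\sigma^2)A.\tag{1}$$
*Under Assumption 5B, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$F(x^{T+1})-F(x)\le\frac{2D}{\Gamma_1}+4(M^2+\sigma^2)A+4(1+\rho)\sigma^2B\log\frac1\delta.\tag{2}$$

Inequality (1) is exactly Lemma 4.2 of LZ. The right-hand side in their Lemma 4.3 is
$$2(1+\rho)\Big[\frac D{\Gamma_1}+(M^2+\sigma^2)A+2\sigma^2A\log\frac2\delta\Big].$$
Since $\rho\ge1$ and $B\le A$, each term of (2) is at most the corresponding term here. Every consequence of those two lemmas, including the rates for $\mu_h>0$, is therefore a consequence of Theorem 3.1.

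For completeness, we state the rates in Section 3 of LZ next and derive them in Appendices C and D. Put
$$V=M^2+\sigma^2,\qquad W=\sigma^2\log(1/\delta).$$
Each bound below applies to $F(x^{T+1})-F(x)$ under Assumptions 2–4. It holds with probability at least $1-\delta$ under 5B, and in expectation with $W=0$ under 5A.

### 3.1 General Convex Functions

**Theorem 3.2.** *Let $\mu_f=\mu_h=0$, $\eta>0$ and $\bar\eta=\frac1{2L}\wedge\frac\eta{\sqrt T}$. The error is at most*
$$O\Big(\frac{LD}T+\frac1{\sqrt T}\Big[\frac D\eta+\eta K\Big]\Big),$$
*where*

- *(a) $K=(V+W)\log T$ for $\eta_t=\frac1{2L}\wedge\frac\eta{\sqrt t}$;*
- *(b) $K=V\log T+W$ for $\eta_t=\bar\eta$;*
- *(c) $K=V+W$ for $\eta_t=\bar\eta\,(T-t+1)/T$.*

The choice $\eta=\sqrt{D/K}$ gives $O(LD/T+\sqrt{DK/T})$. In case (b), LZ have $(V+W)\log T$ in place of $K$.

### 3.2 Strongly Convex Functions

Let $\mu=\mu_f>0$, $\mu_h=0$, $\kappa=L/\mu$, $\tau=\lceil T/2\rceil$ and $\tau_1=\lceil T/4\rceil$. We describe the step sizes of LZ through $u_t=1/(\mu\eta_t)$. Set $(\bar L,\nu)=(L,1)$ for the in-expectation bounds and $(\bar L,\nu)=(L+\mu,3/2)$ for the high-probability bounds.

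**Theorem 3.3.** *The following error bounds hold.*

*(a) For $u_t=t+2\kappa$:*
$$O\Big(\frac{\bar LD}T+\frac{(V+W)\log T}{\mu(T+\kappa)}\Big).$$

*(b) For $u_t=\frac{t+1}2+2\kappa$:*
$$O\Big(\frac{\bar L(1+\kappa)D}{T(T+\kappa)}+\frac{V\log T+W}{\mu(T+\kappa)}\Big).$$

*(c) For $u_1=1+2\kappa$, $u_t=\nu+2\kappa$ when $2\le t\le\tau$, and $u_t=1+2\kappa+\frac{t-\tau}2$ when $t>\tau$:*
$$O\Big(\bar LD\,e^{-T/(2\nu+4\kappa)}+\frac{V\log T+W}{\mu(T+\kappa)}\Big).$$

*(d) Let $T\ge4$ and $\frac1{\mu(T+2\kappa)}\le\bar\eta\le\frac1{2L}\wedge\frac1{\mu(T+\kappa)}$. For $u_t=\nu+2\kappa$ when $t\le\tau_1$, $u_t=1+2\kappa+\frac{t-\tau_1}2$ when $\tau_1<t\le\tau$, and $\eta_t=\bar\eta\,\frac{T-t+1}{T-\tau}$ when $t>\tau$:*
$$O\Big(\bar LD\,e^{-T/(4\nu+8\kappa)}+\frac{V+W}{\mu(T+\kappa)}\Big).$$

In cases (b) and (c), the bounds of LZ contain $W\log T$ where ours contain $W$.

## 4 Unified Theoretical Analysis

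This section proves Theorem 3.1. Put
$$a_t=\gamma_t(\eta_t^{-1}-\mu_f)\ \ (t\in[T]),\qquad a_{T+1}=0,\qquad r_t=2\eta_t(M^2+\|\xi^t\|_*^2).$$
The algorithm enters only through the usual one-step inequality of mirror descent (cf. Lan, 2020), which is proved in Appendix B.

**Lemma 4.1.** *Under the hypotheses of Theorem 3.1, almost surely, for all $t\in[T]$ and $y\in\mathcal X$,*
$$\gamma_t\big(F(x^{t+1})-F(y)\big)+a_{t+1}D_\psi(y,x^{t+1})\le a_tD_\psi(y,x^t)+\gamma_t\langle\xi^t,y-x^t\rangle+\gamma_tr_t.\tag{3}$$

To motivate the potential, imagine restarting the method at $x^t$. Without the error terms, we would expect the final value to be at most $F(y)+a_tD_\psi(y,x^t)/\Gamma_t$ for each comparator $y$. We track the best of these bounds, after shrinking $\Gamma_t$ slightly to leave room for the noise.

Fix $0\le\epsilon<1/B$. For $t\in[T]$, define
$$S_t=\sum_{s=t}^T\gamma_s(1-\epsilon\eta_s),\qquad \Phi_t=\min_{y\in\{x,x^2,\dots,x^t\}}\Big\{F(y)+\frac{a_t}{S_t}D_\psi(y,x^t)\Big\},$$
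where the list is $\{x\}$ for $t=1$. By the definition of $B$, we have $S_t\ge(1-\epsilon B)\Gamma_t>0$. Set $S_{T+1}=0$ and $\Phi_{T+1}=F(x^{T+1})$.

Let $y^t$ be the first minimizer in the list, and put
$$U_t=\gamma_t+S_{t+1}=S_t+\epsilon\gamma_t\eta_t,\qquad Z^t=\frac{\gamma_t}{U_t}(y^t-x^t).$$
Both $\Phi_t$ and $Z^t$ are $\mathcal F^{t-1}$-measurable.

**Lemma 4.2.** *If (3) holds with some $a_t\ge0$ and $r_t\ge0$, then for all $t\in[T]$,*
$$\Phi_{t+1}-\Phi_t\le N_t+\frac{\gamma_tr_t}{S_t},\qquad\text{where}\quad N_t:=\langle\xi^t,Z^t\rangle-\frac{\epsilon a_t\eta_t}{2\gamma_t}\|Z^t\|^2 .$$

*Proof.* Testing the minimum $\Phi_{t+1}$ at $x^{t+1}$ and at $y^t$ gives
$$\gamma_t\Phi_{t+1}\le\gamma_tF(x^{t+1}),\qquad S_{t+1}\Phi_{t+1}\le S_{t+1}F(y^t)+a_{t+1}D_\psi(y^t,x^{t+1}).$$
Both inequalities are trivial for $t=T$. Add them, apply (3) with $y=y^t$, and divide by $U_t$:
$$\Phi_{t+1}\le F(y^t)+\frac{a_t}{U_t}D_\psi(y^t,x^t)+\langle\xi^t,Z^t\rangle+\frac{\gamma_tr_t}{U_t}.$$
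Now subtract $\Phi_t=F(y^t)+\frac{a_t}{S_t}D_\psi(y^t,x^t)$. The claim follows from $U_t\ge S_t$ and
$$\Big(\frac1{S_t}-\frac1{U_t}\Big)D_\psi(y^t,x^t)\ge\frac{\epsilon\gamma_t\eta_t}{U_t^2}\cdot\frac{\|y^t-x^t\|^2}2=\frac{\epsilon\eta_t}{2\gamma_t}\|Z^t\|^2.\qquad\square$$

*Proof of Theorem 3.1.* Sum Lemma 4.2 over $t$, using $\Phi_1=F(x)+a_1D/S_1$ and $S_t\ge(1-\epsilon B)\Gamma_t$:
$$F(x^{T+1})-F(x)\le\frac1{1-\epsilon B}\Big[\frac{a_1D}{\Gamma_1}+2\sum_{t=1}^Tc_t\big(M^2+\|\xi^t\|_*^2\big)\Big]+\sum_{t=1}^TN_t.\tag{4}$$

**In expectation.** Let $\epsilon>0$. Each $N_t$ has an integrable positive part: $Z^1$ is deterministic, and for $t\ge2$ we have $a_t>0$, so $N_t$ is at most a constant times $\|\xi^t\|_*^2$. Conditioning on $\mathcal F^{t-1}$ therefore gives $\mathbb EN_t\le0$. Take expectations in (4) and let $\epsilon\downarrow0$. Since $a_1=1-\mu_f\eta_1$, this is (1).

**In high probability.** Increase $a_1$ to $1$. This preserves (3) and gives $a_t\eta_t/\gamma_t\ge1/\rho$ for every $t$. With $\epsilon=1/(2B)$, inequality (4) reads
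$$F(x^{T+1})-F(x)\le\frac{2D}{\Gamma_1}+4(M^2+\sigma^2)A+\sum_{t=1}^T(N_t+N_t'),$$
where
$$N_t\le\langle\xi^t,Z^t\rangle-\frac{\|Z^t\|^2}{4\rho B},\qquad N'_t:=4c_t\big(\|\xi^t\|_*^2-\sigma^2\big).$$
If $\sigma=0$, we are done. Otherwise, put $b=4\rho B\sigma^2$ and $b'=4B\sigma^2$. Lemma 2.1 with $Z=Z^t/b$, and Assumption 5B with $\lambda=c_t/(B\sigma^2)\le\sigma^{-2}$, give
$$\mathbb E[e^{N_t/b}\mid\mathcal F^{t-1}]\le1,\qquad\mathbb E[e^{N'_t/b'}\mid\mathcal F^{t-1}]\le1 .$$
The ratio $(N_t+N'_t)/(b+b')$ is a convex combination of these two exponents, so its exponential also has conditional mean at most $1$. By the tower property,
$$\mathbb E\exp\Big(\frac1{b+b'}\sum_{t=1}^T(N_t+N'_t)\Big)\le1 .$$
By Markov's inequality, the sum is at most $(b+b')\log(1/\delta)$ with probability at least $1-\delta$. This is (2). $\square$

## 5 Last-Iterate Convergence under Heavy-Tailed Noise

The main proof is now complete. This section and the next show that Lemma 4.2 also covers the two extensions in LZ. In both, $x=x^*$ and $D=D_\psi(x^*,x^1)$, and constants in $O(\cdot)$ may depend on $p$.

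### 5.1 Additional Related Work and New Assumption

Following Vural et al. (2022), LZ pair a moment condition with a uniformly convex mirror map. We work in their setting. Liu (2026) keeps a strongly convex mirror map and bounds a fractional moment of the error instead.

- **5C. Finite $p$-th moment:** $\mathbb E\|\xi^t\|_*^p\le\sigma^p$ for some $p\in(1,2)$. Strong convexity of $\psi$ is replaced by $D_\psi(x,y)\ge\|x-y\|^q/q$, where $q=p/(p-1)$.

### 5.2 General Convex Functions under Heavy-Tailed Noise

**Theorem 5.1.** *Let Assumptions 1–4 and 5C hold with $\mu_f=\mu_h=0$, and put $m=p/(2-p)$. For arbitrary positive step sizes,*
$$\mathbb E[F(x^{T+1})-F(x^*)]\le\frac D{\Gamma_1}+\sum_{t=1}^T\frac1{\Gamma_t}\Big[\frac{4^{p-1}}p(M^p+\sigma^p)\eta_t^p+\frac{2^{m-2}}m(L\eta_t)^m\Big].$$
*For $\eta_t=\eta_1\frac{T-t+1}T$ with $\eta_1=\frac1L\big(\frac DT\big)^{1/m}\wedge\big(\frac D{(M^p+\sigma^p)T}\big)^{1/p}$, the right-hand side is*
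$$O\big(L(D/T)^{2-2/p}+(M+\sigma)(D/T)^{1-1/p}\big).$$

The first bound is Lemma E.2 of LZ at $x^*$, with the same constants. The proof is in Appendix E.

## 6 Last-Iterate Convergence under Sub-Weibull Noise

### 6.1 Additional Related Work and New Assumption

- **5D. Sub-Weibull noise:** For some $p\in(0,2)$, $\mathbb E[\exp(\lambda\|\xi^t\|_*^p)\mid\mathcal F^{t-1}]\le\exp(\lambda\sigma^p)$ for $0\le\lambda\le\sigma^{-p}$.

For this noise, LZ give a separate argument with a running maximum and three concentration estimates. Their confidence factor is $\log^{2/p}(1/\delta)$ for $p\ge1$ and $\log^{1+2/p}(1/\delta)$ for $p<1$. The larger exponent also appears in Eldowa and Paudice (2023).

We use instead that the potential bounds its own variance. Harvey et al. (2019) study recursions of this kind for bounded noise. The next lemma treats them by comparing binomial expansions, as in the classical proof of Bonami's inequality for even moments. Its proof is in Appendix A.

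**Lemma 6.1.** *Let $Q\ge0$ be $\mathcal F$-measurable. Suppose that $Y\ge0$ and $\zeta$ satisfy $|\zeta|\le Y\sqrt Q$, $\mathbb E[\zeta\mid\mathcal F]=0$ and $\mathbb E[e^{(Y/\beta)^p}\mid\mathcal F]\le e$, where $\beta>0$ and $p\in(0,2)$. Then for every integer $k\ge1$,*
$$\mathbb E[(Q+\zeta+Y^2)^k\mid\mathcal F]\le(Q+R)^k,\qquad R:=8e^2\beta^2(2k/p)^{2/p}.$$

### 6.2 Convergence under Sub-Weibull Noise

**Theorem 6.2.** *Let Assumptions 1–4 and 5D hold, and let $\eta_t\le1/(2L\vee\mu_f)$. For $\delta\in(0,1)$ and $k=\lceil\log(1/\delta)\rceil$, with probability at least $1-\delta$,*
$$F(x^{T+1})-F(x^*)\le e\Big[\frac D{\Gamma_1}+\Big(2M^2+16e^2\rho\,\sigma^2(2k/p)^{2/p}\Big)A\Big].$$

Up to constants, this recovers Lemma G.2 of LZ for $p\ge1$, and it extends the exponent $2/p$ to $p<1$. Rates follow from the estimates of $\Gamma_1$ and $A$ in Appendices C and D. The proof is in Appendix F.

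## 7 Conclusion

The last-iterate bounds of LZ follow from the one-step inequality and a minimum over past iterates. Discounting the remaining step sizes supplies the negative quadratic term needed for concentration, and it separates $\log(1/\delta)$ from $\log T$ for several schedules. The potential requires deterministic step sizes, so adaptive methods would need a further idea.

## References

- A. Attia and T. Koren (2025). Learning rate annealing improves tuning robustness in stochastic optimization. arXiv:2503.09411.
- L. Condat and P. Richtárik (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29(1).
- A. Defazio, A. Cutkosky, H. Mehta and K. Mishchenko (2023). Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.
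- F. de Feo (2026). Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420.
- J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari (2010). Composite objective mirror descent. *COLT*.
- K. Eldowa and A. Paudice (2023). General tail bounds for non-smooth stochastic mirror descent. arXiv:2312.07142.
- B. Grimmer and Q. Shen (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
- N. Harvey, C. Liaw, Y. Plan and S. Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.
- P. Jain, D. Nagaraj and P. Netrapalli (2021). Making the last iterate of SGD information theoretically optimal. *SIAM J. Optim.* 31(2).
- G. Lan (2020). *First-order and Stochastic Optimization Methods for Machine Learning*. Springer.
- Z. Liu (2026). In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520.
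- Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene and H. L. Nguyen (2023). High probability convergence of stochastic gradient methods. *ICML*.
- Z. Liu and Z. Zhou (2024). Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*. Extended version: arXiv:2312.08531v4.
- F. Orabona (2020). Last iterate of SGD converges (even in unbounded domains). Blog post.
- W. Ou, A. Paudice and X. Wang (2026). Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151.
- O. Shamir and T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*.
- N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev and M. A. Erdogdu (2022). Mirror descent strikes again: optimal stochastic convex optimization under infinite noise variance. *COLT*.
- M. Zamani and F. Glineur (2025). Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.* 35(3).

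## A Technical Lemmas

### A.1 Proof of Lemma 2.1

We follow the standard argument (cf. Lan, 2020). Assume $\sigma>0$, since otherwise $\xi^t=0$. Put $z=\sigma\|Z\|$ and $X=\|\xi^t\|_*^2/\sigma^2$. Expectations are conditional on $\mathcal F^{t-1}$, so $\mathbb Ee^X\le e$.

On $\{z\le1\}$, the inequality $e^u\le u+e^{u^2}$ and Jensen's inequality give
$$\mathbb Ee^{\langle\xi^t,Z\rangle}\le\mathbb Ee^{z^2X}\le e^{z^2}.$$
On $\{z>1\}$, the bound $\langle\xi^t,Z\rangle\le(X+z^2)/2$ gives $\mathbb Ee^{\langle\xi^t,Z\rangle}\le e^{(1+z^2)/2}\le e^{z^2}$. $\square$

### A.2 Proof of Lemma 6.1

Expectations are conditional on $\mathcal F$. The inequality $u^\alpha\le(\alpha/e)^\alpha e^u$ with $\alpha=j/p\ge1$ gives $\mathbb EY^j\le\beta^j(j/p)^{j/p}$ for $j\ge2$.

Expand $(Q+\zeta+Y^2)^k$. The term $kQ^{k-1}\zeta$ has mean zero. Every other term is at most the corresponding term of $(Q+2Y\sqrt Q+Y^2)^k=(\sqrt Q+Y)^{2k}$. Hence
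$$\mathbb E(Q+\zeta+Y^2)^k-Q^k\le\sum_{j=2}^{2k}\binom{2k}jQ^{k-j/2}\beta^j\Big(\frac jp\Big)^{j/p}\le\sum_{j=2}^{2k}2^{-j}Q^{k-j/2}\Big(\frac{kR}j\Big)^{j/2}.$$
The last step uses $\binom{2k}j\le(2ek/j)^j$ and $(j/p)^{2/p}\le(2k/p)^{2/p}\,j/(2k)$.

The quantity $Q^{k-j/2}(kR/j)^{j/2}$ is the geometric mean of $Q^{k-i}(kR/j)^i$ at $i=\lfloor j/2\rfloor$ and $i=\lceil j/2\rceil$. Both indices lie in $[k]$ and satisfy $(k/j)^i\le(k/i)^i\le\binom ki$. Thus both values are at most $(Q+R)^k-Q^k$. Since $\sum_{j\ge2}2^{-j}<1$, the lemma follows. $\square$

## B Missing Proof in Section 4

*Proof of Lemma 4.1.* By optimality, some $h'\in\partial h(x^{t+1})$ satisfies
$$\big\langle h'+\hat g^t+\eta_t^{-1}\big(\nabla\psi(x^{t+1})-\nabla\psi(x^t)\big),\,y-x^{t+1}\big\rangle\ge0\qquad\text{for all }y\in\mathcal X.$$
The three-point identity for $D_\psi$ and Assumption 2 for $h$ turn this into
$$h(x^{t+1})-h(y)+(\eta_t^{-1}+\mu_h)D_\psi(y,x^{t+1})\le\langle\hat g^t,y-x^{t+1}\rangle+\frac{D_\psi(y,x^t)-D_\psi(x^{t+1},x^t)}{\eta_t}.$$
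With $\ell=\|x^{t+1}-x^t\|$, Assumptions 2 and 3 for $f$ give
$$f(x^{t+1})-f(y)\le\langle g^t,x^{t+1}-y\rangle-\mu_fD_\psi(y,x^t)+\tfrac L2\ell^2+M\ell .$$
Add these two inequalities, use $\langle\xi^t,y-x^{t+1}\rangle\le\langle\xi^t,y-x^t\rangle+\|\xi^t\|_*\ell$, and multiply by $\gamma_t$. We have $\gamma_t(\eta_t^{-1}+\mu_h)\ge a_{t+1}$, with equality for $t<T$. So (3) holds with $r_t$ replaced by
$$(M+\|\xi^t\|_*)\ell+\frac L2\ell^2-\frac{D_\psi(x^{t+1},x^t)}{\eta_t}.\tag{5}$$
Since $D_\psi(x^{t+1},x^t)\ge\ell^2/2$ and $L\le1/(2\eta_t)$, the expression (5) is at most
$$(M+\|\xi^t\|_*)\ell-\frac{\ell^2}{4\eta_t}\le\eta_t(M+\|\xi^t\|_*)^2\le r_t.\qquad\square$$

## C General Convex Functions

*Proof of Theorem 3.2.* Here $\gamma_t=\eta_t$ and $\rho=1$. Write $H_T=\sum_{t=1}^T1/t\le1+\log T$. In all three cases,
$$\frac1{\Gamma_1}\le\frac2{T\bar\eta}\le\frac{4L}T+\frac2{\eta\sqrt T}.$$

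(a) The sequence $\eta_t$ is non-increasing and $t\eta_t^2$ is non-decreasing. Hence $\Gamma_t\ge(T-t+1)\bar\eta$ and $\eta_t^2\le T\bar\eta^2/t$. This gives
$$B\le A\le\sum_{t=1}^T\frac{T\bar\eta}{t(T-t+1)}\le2\bar\eta H_T.$$

(b) We have $A=\bar\eta H_T$ and $B=\bar\eta$.

(c) We have $\Gamma_t=\eta_t(T-t+2)/2$, so $c_t\le2\bar\eta/T$ and $B\le A\le2\bar\eta$.

Insert these estimates into Theorem 3.1 and use $\bar\eta\le\eta/\sqrt T$. $\square$

## D Strongly Convex Functions

*Proof of Theorem 3.3.* All four schedules satisfy $\eta_t\le1/(2L\vee\mu)$. We first assume $u_t>1$ for $t\ge2$, and treat the one exception at the end.

For the high-probability bounds, $u_t\ge3/2$ when $t\ge2$, so $\rho\le3$. Also $1/\eta_1\le2(L+\mu)$. For the in-expectation bounds, $(1-\mu\eta_1)/\eta_1=2L$. The first term of (1) or (2) is therefore $O(\bar LD\,\gamma_1/\Gamma_1)$.

**The initial term.** We have $\gamma_t/\gamma_{t-1}=u_{t-1}/(u_t-1)$. In (a), $\gamma_t$ is constant, so $\gamma_1/\Gamma_1=1/T$. In (b), $\gamma_t$ is proportional to $t+4\kappa$, so
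$$\frac{\gamma_1}{\Gamma_1}=\frac{2(1+4\kappa)}{T(T+1+8\kappa)}.$$
With $j=\tau$ in (c) and $j=\tau_1$ in (d),
$$\frac{\gamma_1}{\Gamma_1}\le\frac{\gamma_1}{\gamma_j}\le\frac32\Big(1-\frac1{\nu+2\kappa}\Big)^{j-1}\le\frac{3e}2\,e^{-j/(\nu+2\kappa)} .$$

**The noise terms.** In (a),
$$B\le A=\sum_{t=1}^T\frac1{\mu(t+2\kappa)(T-t+1)}\le\frac{2H_T}{\mu(T+1+2\kappa)}.$$
For the other cases, put $q_t=\gamma_t\eta_t$. Whenever $u_t\le u_{t-1}+\frac12$,
$$\frac{q_t}{q_{t-1}}=\frac{u_{t-1}^2}{u_t(u_t-1)}\ge1.$$

In (b) and (c), both $q_t$ and $u_t$ are thus non-decreasing. Let $\bar u$ be the mean of $u_1,\dots,u_T$. Chebyshev's sum inequality gives
$$\Gamma_t=\mu\sum_{s=t}^Tu_sq_s\ge\mu\bar u\sum_{s=t}^Tq_s\ge\mu\bar u\,(T-t+1)q_t .$$
Hence $B\le1/(\mu\bar u)$ and $A\le H_T/(\mu\bar u)$. Moreover, $u_t\ge1+2\kappa+\frac12\big((t-\tau)\vee0\big)$ implies $\bar u\ge2\kappa+T/16$.

In (d), put $n=T-\tau\ge\tau-1$, and note that $\pi_t=\gamma_t/\eta_t$ is non-decreasing. For $t>\tau$,
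$$c_t\le\frac{\eta_t^2}{\sum_{s\ge t}\eta_s}\le\frac{2\bar\eta}n.$$
For $t\le\tau$, we have $q_t\le q_\tau=\pi_\tau\eta_\tau^2$ and $\Gamma_t\ge\pi_\tau\bar\eta(n+1)/2\ge\pi_\tau\bar\eta\,\tau/2$. Since $u_\tau\ge2\kappa+T/8$,
$$B\le A\le2\bar\eta+\frac{2\eta_\tau^2}{\bar\eta}=O\Big(\frac1{\mu(T+\kappa)}\Big).$$
Theorem 3.1 now gives all four bounds.

**The exception.** When $\kappa=0$ and $\nu=1$, schedules (c) and (d) may have $u_t=1$ for some $t\ge2$. Assumption 2 also holds with any $\mu_f<\mu$, so apply (1) with such a value and let $\mu_f\uparrow\mu$. The right-hand side of (1) is a continuous function of $\mu_f$, the step sizes, and the ratios
$$\frac{\gamma_t}{\gamma_T}=\frac{\eta_t}{\eta_T}\prod_{s>t}(1-\mu_f\eta_s).$$
These ratios remain continuous at $\mu_f\eta_s=1$. The limiting bound therefore equals the limit, as $\kappa\downarrow0$, of the bound estimated above. $\square$

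## E Analysis under Heavy-Tailed Noise

*Proof of Theorem 5.1.* In (5), use $D_\psi(x^{t+1},x^t)\ge\ell^q/q$ and assign half of the negative term to each positive term. Young's inequality, with the conjugate pairs $(p,q)$ and $(m,q/2)$, shows that (3) holds with
$$r_t=\frac{(4\eta_t)^{p-1}}p\big(M^p+\|\xi^t\|_*^p\big)+\frac{(4\eta_t)^{m-1}}m\Big(\frac L2\Big)^m .$$
For $\epsilon=0$, Lemma 4.2 does not use strong convexity of $\psi$. With $P_t=\Phi_t-F(x^*)$, it gives
$$0\le P_{t+1}\le P_t+\langle\xi^t,Z^t\rangle+\eta_tr_t/\Gamma_t .$$
Take expectations on the event $\{\|Z^t\|\le n\}\in\mathcal F^{t-1}$ and let $n\to\infty$. This yields $\mathbb EP_{t+1}\le\mathbb EP_t+\eta_t\mathbb Er_t/\Gamma_t$, and summing proves the first claim.

For the linear schedule, put $j=T-t+1$. Since $m\ge p$, the bracket in the theorem is $O\big((D/T)(j/T)^p\big)$. Also $\Gamma_t\ge\eta_1j^2/(2T)$ and $\sum_{j\le T}j^{p-2}=O(T^{p-1})$. The whole bound is therefore $O(D/(\eta_1T))$, which is the second claim. $\square$

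## F Analysis under Sub-Weibull Noise

*Proof of Theorem 6.2.* Use Lemma 4.2 with $\epsilon=0$ and $a_1=1$, and put $P_t=\Phi_t-F(x^*)$. This gives
$$0\le P_{t+1}\le P_t+2c_tM^2+\langle\xi^t,Z^t\rangle+2c_t\|\xi^t\|_*^2 .$$
If $\sigma=0$, summing finishes the proof. Otherwise, $F(y^t)\ge F(x^*)$ implies $P_t\ge a_tD_\psi(y^t,x^t)/\Gamma_t$, and so
$$\|Z^t\|^2\le\frac{2\gamma_t^2}{a_t\Gamma_t}P_t\le2\rho c_tP_t .$$
Apply Lemma 6.1 with
$$Q=P_t+2c_tM^2,\qquad\zeta=\langle\xi^t,Z^t\rangle,\qquad Y^2=2\rho c_t\|\xi^t\|_*^2,\qquad\beta^2=2\rho c_t\sigma^2 .$$
Taking expectations and using Minkowski's inequality, we obtain
$$\|P_{t+1}\|_{L^k}\le\|P_t\|_{L^k}+c_t\Big(2M^2+16e^2\rho\,\sigma^2(2k/p)^{2/p}\Big).$$
Sum over $t$, starting from $P_1=D/\Gamma_1$. Finally, Markov's inequality gives
$$\Pr\big[P_{T+1}>e\|P_{T+1}\|_{L^k}\big]\le e^{-k}\le\delta.\qquad\square$$
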